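# On Pricing "I Don't Know": Myopic Learning from Bounded Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tandem network, each agent sees a private signal and her predecessor's message, and then either guesses a binary state or pays a cost to say "I don't know". Dia proved that myopic agents fail to learn when this cost is constant and likelihood ratios are bounded. We let the cost follow a schedule fixed in advance. For equal priors and informative signals with bounded likelihood ratios, we prove two results.

First, if the cost may depend on the state, some schedule produces learning in probability at a polynomial rate. Second, if the cost must be independent of the state for all but finitely many agents, learning can be achieved if and only if the two tails of the log-likelihood ratio are *unmatched*, in the sense of an explicit inequality. When the log-likelihood ratio has atoms, both constructions prescribe how indifferent agents randomize.

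We then consider any finite decision problem, any signals that identify the state, and any network with independent neighborhoods and expanding observations. Each agent is offered one extra action, a copy of a random ordinary action whose cost has a public, random and vanishing perturbation. If choosing the copy counts as choosing the original, then myopic agents learn in probability, however they break ties.

# Chapter 1. Introduction

## 1.1 Motivation

A line of agents passing three-valued messages can learn a binary state from bounded signals, provided that an engineer writes their decision rules [Kop75]. Dia [Dia09] asked whether selfish agents can do the same when the third message is an abstention that costs less than a wrong guess. For a constant cost, the answer is no.

The alphabet is large enough, so the obstacle lies in the incentives. This suggests a problem between the two. A planner observes no signals and no messages, and cannot dictate any decision. Her only instrument is the cost of abstaining. Can she make the network learn?

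## 1.2 Problem Statement

We keep the model of [Dia09], including the costs of right and wrong guesses, and let the cost of abstaining vary along the line. The cost is *neutral* if it is the same in both states, as in Dia's ternary model. We ask which signal structures admit a schedule that produces learning, with and without neutrality. We also ask whether one extra action can help when the planner knows neither the signals nor the network.

## 1.3 Contributions

For tandems with equal priors, bounded informative signals and prescribed tie-breaking, we establish the following.

- State-dependent abstention costs can always produce learning in probability (Theorem 1).
- Costs that are neutral from some agent on can do so exactly when the tails are unmatched (Theorems 2 and 3). With matched tails, no tie-breaking rule and no decoding of the messages drives the error to zero.

The second result separates signal structures that look alike. Let the signal $z$ be uniform on $[0,1]$ under one hypothesis. If its density under the other is $2/3+z^2$, a neutral schedule produces learning. If that density is $1/2+z$, no eventually neutral schedule does. With finitely many signal values, a neutral schedule always exists.

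Theorem 4 treats finitely many hypotheses and general networks with independent neighborhoods. Once each agent has one randomly perturbed copy of an action, expanding observations suffice for learning from any identifying signals. The perturbations can have an arbitrarily small sum, and their law does not depend on the prior, the signals or the network.

## 1.4 Outline

Chapter 2 reviews earlier work. Chapters 3 and 4 give the model and definitions. Chapter 5 treats three-valued messages, Chapter 6 treats general networks, and Chapter 7 concludes.

# Chapter 2. Background and Prior Work

## 2.1 Decentralized Hypothesis Testing

Cover [Cov69] showed that four messages suffice for learning under designed, time-varying rules, and Koplowitz [Kop75] reduced the number to three. Both use spare messages to test for long runs of signals. We borrow that idea in Lemma 2, where each step of the run must also be optimal for the agent who takes it.

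With bounded likelihood ratios, two messages are not enough [PA92, DOT13]. Drakopoulos, Ozdaglar and Tsitsiklis [DOT13] show that observing two binary decisions is enough for designed agents, but not for strategic agents who discount their successors' errors.

## 2.2 Social and Observational Learning

For binary decisions, unbounded beliefs give learning when the whole history is observed [SS00], and more generally under expanding observations [ADLO11]. The latter proof compares an agent with a neighbor whom she could copy. We use this improvement principle in Lemma 1 and extend it in Theorem 4.

For a fixed decision problem, Kartik, Lee, Liu and Rappoport [KLLR24] characterize learning through the beliefs at which a signal has no value. Lemma 1 is a simple instance of their reasoning. A recent preprint [SL26] obtains learning from bounded beliefs by constructing a suitable deterministic network. Here the network is given.

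Other known remedies include rich action sets [Lee93], diverse preferences [GPR06], market prices [AZ98] and transfers [SST21]. These works use the public history, and privately known diverse preferences can obstruct learning in sparse networks [LS16]. Arieli, Koren and Smorodinsky [AKS22] find that the tails of bounded signals decide whether price competition leads to learning. Their prices respond to the history, and their tail condition differs from ours.

## 2.3 Summary for Tandem Networks

The table records whether learning in probability can be achieved with bounded likelihood ratios.

| Agents | Two messages | Three messages |
|---|---|---|
| Myopic, constant cost | N | N [Dia09] |
| Myopic, eventually neutral schedule | N | **Y iff the tails are unmatched** |
| Myopic, general schedule | N | **Y** |
| Designed | N [DOT13] | Y [Kop75] |

# Chapter 3. The Model

## 3.1 The Network: Agents and Interaction

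The state $H\in\{0,1\}$ has a uniform prior. Given $H=i$, the signals $X_1,X_2,\dots$ are independent with law $P_i$. We also write $P_i$ and $E_i$ for probability and expectation given $H=i$. Agent $t$ observes $X_t$ and $M_{t-1}$, and sends $M_t\in\{0,*,1\}$. The initial message $M_0$ is constant.

The two signal laws are distinct and mutually absolutely continuous, and $S_t=\log\frac{dP_1}{dP_0}(X_t)$ is bounded. Put
$$b_0=\operatorname{ess\,sup}S>0,\qquad b_1=-\operatorname{ess\,inf}S>0,\qquad W=b_0+b_1 .$$
Thus $b_i$ is the strongest evidence that one signal can give against state $i$.

## 3.2 The Decision Problem

A correct guess costs $0$ and a wrong guess costs $1$. For agent $t$, the message $*$ costs $c_t$ if $H=0$ and $d_t$ if $H=1$, where $c_t,d_t>0$ and $c_t+d_t\le1$.

**Definition 1.** A *schedule* is a deterministic, commonly known sequence $(c_t,d_t)$. Agent $t$ is *neutral* if $c_t=d_t$. A schedule is *neutral* if all agents are, and *eventually neutral* if all but finitely many are.

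Each agent is myopic: she minimizes her own expected cost, knowing her predecessors' rules. When indifferent, she may randomize in a way that depends on her observations. If $S$ has no atoms, ties have probability zero and the schedule determines the rules. Dia's ternary model is the case $c_t=d_t=c<1/2$.

# Chapter 4. Learning: Definition and Characterization

## 4.1 Learning in Probability

**Definition 2.** The network *learns in probability* if $P(M_t=H)\to1$.

Almost sure learning is impossible under any rules, by the argument of [Dia09, Theorem 1]. Indeed, if the message stays at $0$ forever with positive $P_0$-probability, its exit probabilities are summable under both hypotheses. It then stays at $0$ forever with positive $P_1$-probability as well.

The *mass* of an event $E$ is the vector $m=(m_0,m_1)=(P_0(E),P_1(E))$, and $\ell(m)=\log(m_1/m_0)$. When the time $t$ is clear, $P_i(j)$ and $\ell(j)$ refer to the event $\{M_t=j\}$. A message is *present* if it has positive probability. Define
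$$\varepsilon_t=\sum_j\min\{P_0(j),P_1(j)\}.$$
The best guess based on $M_t$ errs with probability $\varepsilon_t/2$, so learning requires $\varepsilon_t\to0$. One signal multiplies this overlap by at least $e^{-W}$, and compression cannot reduce it. Hence
$$\varepsilon_{t+1}\ge e^{-W}\varepsilon_t>0. \tag{4.1}$$

## 4.2 Matched vs. Unmatched Tails

Define
$$\varphi_1(g)=P_1(S\le -b_1+g),\qquad \varphi_0(g)=P_0(S\ge b_0-g).$$
These functions are nondecreasing and right-continuous. They vanish for $g<0$ and are positive for $g>0$.

**Definition 3.** The tails are *matched* if there is a constant $C\ge1$ such that
$$\varphi_i(h+g)\le C\,\big(g+\varphi_{1-i}(h)\big)\qquad\text{for all }h\in\mathbb R,\ g>0,\ i=0,1. \tag{4.2}$$
Otherwise they are *unmatched*.

Call the tails *comparable* if $\varphi_0/\varphi_1$ and its reciprocal are bounded on $(0,\infty)$. Three observations make (4.2) easy to use.

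- Matched tails are comparable: let $g\to0$.
- An atom of $S$ at either end of its range makes the tails unmatched: take $h=-g$.
- If $S$ has a bounded density, the $\varphi_i$ are Lipschitz, so the tails are matched exactly when they are comparable.

In Section 1.3, the density $1/2+z$ gives $S$ a density bounded above and below on its range. The density $2/3+z^2$ gives $\varphi_1(g)\asymp\sqrt g$ and $\varphi_0(g)\asymp g$ near zero.

## 4.3 Threshold Strategies

An agent who receives $j$ has posterior log-odds $\lambda=\ell(j)+S$. She sends $0$ if $\lambda<-\tau^0$, sends $1$ if $\lambda>\tau^1$, and sends $*$ strictly in between, where
$$\tau^0=\log\frac{1-d_t}{c_t},\qquad \tau^1=\log\frac{1-c_t}{d_t}.$$
Every pair of positive thresholds arises from admissible costs. A neutral agent has a single threshold $\tau=\tau^0=\tau^1$, which can be any nonnegative number.

Since $e^{\ell(j)}=E_0[e^{\lambda}\mid M_t=j]$, the messages she sends satisfy
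$$\ell(0)\le-\tau^0\le\ell(*)\le\tau^1\le\ell(1). \tag{4.3}$$
The same thresholds can be induced by a constant abstention cost together with state-independent fees or subsidies on the two guesses. The planner therefore never needs to know the state.

# Chapter 5. Learning With Three-valued Messages

Unless stated otherwise, constants in this chapter depend only on the signal structure.

## 5.1 Learning: General Schedules

A *position* is the law of the message at a time when $*$ is absent. It is described by $\alpha=P_0(1)$ and $\beta=P_1(0)$. Its *error* is $\varepsilon=\alpha+\beta$, and its *margins* are
$$x=\ell(1)-b_1=\log\frac{1-\beta}{\alpha}-b_1,\qquad y=-\ell(0)-b_0=\log\frac{1-\alpha}{\beta}-b_0 .$$
The next agent always copies a $1$ if $\tau^1<x$, and always copies a $0$ if $\tau^0<y$. For positive margins,
$$\frac1{1-\varepsilon}=1+\frac1{e^{x+b_1}-1}+\frac1{e^{y+b_0}-1},$$
so the error is strictly decreasing in each margin.

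Let $\delta=\min(b_0,b_1)/8$, and let $\bar\varepsilon<1$ be the error at $x=y=5\delta$. A position is *good* if $x,y\ge3\delta$ and $\varepsilon\le\bar\varepsilon$.

**Lemma 1.** Finitely many neutral agents can reach a good position.

*Proof.* Give every agent the threshold $\tau=6\delta$. Let $I(q)$ be the expected cost saved by one signal at belief $q$. This function is continuous. It vanishes only if a single message is optimal for almost every signal. Since $2\tau<W$, that requires the log-odds of $q$ to be at least $\tau+b_1$ or at most $-\tau-b_0$.

Put $q_t=P(H=1\mid M_t)$. The expected cost falls by at least $E[I(q_t)]$ from agent $t$ to agent $t+1$. Hence $E[I(q_t)]\to0$, and $q_t$ approaches the zero set of $I$ in probability. By (4.3), $P(M_t=*)\to0$. Since $E[q_t]=1/2$, both guesses keep probabilities bounded away from zero. Therefore
$$\liminf\ell(1)\ge\tau+b_1,\qquad \limsup\ell(0)\le-\tau-b_0 .$$

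At a late time, use one agent with threshold $0$ who never abstains. She copies both guesses and adds a vanishing mass to each. The resulting margins are at least $5\delta$. ∎

We next describe a block of agents that draws a little mass away from one guess, tests it, and moves part of it to the other guess.

**Definition 4.** Start from a good position with $x\le y+\delta/2$. Let $0<v\le\varphi_1(\delta)$ and $h(v)=\min\{h:\varphi_1(h)\ge v\}\in[0,\delta]$. A *cycle drawing $v$ from message $1$* has three parts.

1. An opening agent has $\tau^1=x+h(v)$ and some $\tau^0>0$. After message $1$, she breaks ties so as to abstain with $P_1$-probability exactly $v$. After message $0$, she breaks ties in favor of $0$, and we denote her $P_0$-probability of abstaining by $u$.
2. Then come $N=\lceil x/\delta\rceil$ neutral agents with thresholds $\max\{\delta,x-k\delta\}$, for $k=1,\dots,N$.
3. A closing neutral agent has threshold $0$ and never abstains.

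Cycles drawing from message $0$ are defined symmetrically. Note that
$$u\le\varphi_0(\tau^0-y),\qquad\text{and }u=0\text{ if }\tau^0\le y. \tag{5.1}$$

**Lemma 2.** There are constants $\kappa\in(0,1)$ and $K\ge1$ with the following property. If $v\le\kappa\varepsilon$ and $u\le\kappa\varepsilon^Kv$, the cycle has at most $K\log(2/\varepsilon)$ agents, each with $P(M_t\ne H)\le K\varepsilon$. It ends in a good position, denoted by primes, such that:

(a) $\varepsilon'\le\varepsilon-\kappa\varepsilon^Kv$;

(b) $|e^{-x'}-e^{-x}|\le Kv$ and $|e^{-y'}-e^{-y}|\le Kv$, while $e^{-x}\ge\kappa\varepsilon$;

(c) if $\varepsilon\le1/4$, then $x'-y'\ge x-y+\kappa\varepsilon^Kv$.

*Proof.* Both $1-\alpha$ and $1-\beta$ are at least $1-\bar\varepsilon$. Since $x\le y+\delta/2$, it follows that $\alpha\asymp e^{-x}\asymp\varepsilon$. This bounds the length of the cycle. Also $y\ge4\delta$, because otherwise both margins would be below $5\delta$ and the error would exceed $\bar\varepsilon$.

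The opening agent never reverses a guess, and the mass she sends to $*$ is $O(v)$. We claim that every later agent in the cycle copies both guesses. As long as this holds, the mass of each guess is within $O(v)$ of its initial value, and so are the quantities $e^{-\text{margin}}$. For small $\kappa$, both margins therefore stay above $x-\delta$, which bounds all the later thresholds. The claim follows by induction. This also proves (b), the bound on $P(M_t\ne H)$, and $y'\ge3\delta$.

Let $U$ be the mass that the opening agent moves from $0$ to $*$. Let $D$ be the total mass that later moves from $*$ to $0$. Then
$$\alpha'=\alpha-D_0+U_0,\qquad \beta'=\beta+D_1-U_1,\qquad U_0\le u,\qquad U_1\le e^{b_0}\beta u .$$

Consider the event that the opening agent turns a $1$ into $*$, and that each of the next $N+1$ signals has $S\le-3\delta$. The opening move requires $S<0$. So the event has $P_0$-probability at least $\alpha vp^{N+1}$, where $p=P_0(S\le-3\delta)>0$.

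The upper threshold falls by at most $2\delta$ per agent. By (4.3), on this event the message cannot return to $1$. It moves to $0$, at the closing agent at the latest, and does so with $\lambda\le-\delta$. Every other move to $0$ has $\lambda\le0$. Hence, for suitable constants $\kappa_1>0$ and $K$,
$$D_0-D_1=E_0\big[1-e^\lambda;\ \text{a move from $*$ to }0\big]\ge(1-e^{-\delta})\,\alpha vp^{N+1}\ge\kappa_1\varepsilon^Kv .$$
Take $\kappa$ much smaller than $\kappa_1$. Then (a) follows. Moreover, $\alpha$ falls by at least $D_1$ and $1-\beta$ falls by at most $D_1$. Since $1-\beta>\alpha$, we get $x'\ge x$, and the new position is good.

Finally,
$$x-y=\log[\beta(1-\beta)]-\log[\alpha(1-\alpha)]+b_0-b_1 .$$
On $(0,1/4]$, the derivative of $\log[z(1-z)]$ lies between $1$ and $1/z$. The fall in $\alpha$ raises $x-y$ by at least $(\kappa_1-\kappa)\varepsilon^Kv$. The change in $\beta$ lowers it by at most $2e^{b_0}u$. This gives (c). ∎

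**Theorem 1.** For every signal structure of Chapter 3, there are a schedule, myopic rules and a constant $a>0$ such that $P(M_t\ne H)=O(t^{-a})$.

*Proof.* Reach a good position and run cycles forever. In each cycle, draw
$$v=\varepsilon\min\{\kappa,\varphi_0(\delta),\varphi_1(\delta)\}$$
from a guess with the smaller margin. Set the opening agent's other threshold to $\delta$, so that $u=0$.

While $\varepsilon\ge\eta$, each cycle has $O(\log(2/\eta))$ agents and reduces the error by at least a constant times $\eta^{K+1}$. So after $O(\eta^{-K-2})$ agents we reach a position with error below $\eta$. From then on, $P(M_t\ne H)\le K\eta$. ∎

## 5.2 Learning: Neutral Costs and Unmatched Tails

A neutral opening agent may draw from both guesses at once, which mixes strong evidence of opposite signs. She can draw from the guess with the smaller margin alone, but such cycles tend to equalize the margins. Unmatched tails allow the planner to get past that point.

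**Theorem 2.** If the tails are unmatched, there are an eventually neutral schedule and myopic rules under which the network learns in probability. The schedule can be taken neutral if $S$ has an atom at an end of its range, or if the tails are not comparable.

*Proof.* By Lemmas 1 and 2, it suffices to halve the error repeatedly, using finitely many neutral cycles each time. Let $\eta$ be half the current error, and put
$$\bar v=\min\{\kappa\eta,\varphi_0(\delta),\varphi_1(\delta)\},\qquad \rho=\kappa\eta^K .$$
While the error is at least $\eta$, a cycle with $v\le\bar v$ and $u\le\rho v$ reduces it by at least $\rho v$. We exhibit such neutral cycles with $v$ bounded away from zero.

**Case 1: atoms at both ends.** Draw $v=\min\{\bar v,\varphi_0(0),\varphi_1(0)\}$ from a guess with the smaller margin. The opening threshold is $\min(x,y)$, so $u=0$.

**Case 2: the tails are not comparable.** This includes an atom at exactly one end. Say $\varphi_1/\varphi_0$ is unbounded. Choose $h>0$ so that $v=\min\{\bar v,\varphi_1(h)\}$ satisfies $\varphi_0(h)<\rho v$. By right-continuity, choose $g\in(0,\delta/2]$ with $\varphi_0(h+g)\le\rho v$.

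If $x\le y+g$, draw $v$ from message $1$. The opening threshold is at most $y+g+h$, so $u\le\rho v$ by (5.1). If $x>y+g$, draw $\min\{\bar v,\varphi_0(g)\}$ from message $0$. The opening threshold is then below $x$, so nothing is drawn from message $1$.

**Case 3: the tails are comparable and unmatched.** First use the cycles of Theorem 1 to reach $\varepsilon\le1/4$. If $x=y$, one more such cycle makes $x\ne y$, by Lemma 2(c). All later cycles will be neutral and will preserve $x\ne y$.

By comparability and the failure of (4.2), there is a sequence of pairs $(h,g)$ along which
$$\frac{\min_i\varphi_i(h+g)}{g+\max_i\varphi_i(h)}\to\infty .$$
The denominator necessarily tends to zero. At the start of each halving, choose a pair with $g\le|x-y|$ and
$$v:=\frac3\rho\Big(g+\max_i\varphi_i(h)\Big)\le\min\{\bar v,\varphi_0(h+g),\varphi_1(h+g)\}.$$
We maintain $|x-y|\ge g$. By symmetry, suppose $y-x\ge g$.

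If $y-x\le2g$, draw $v$ from message $1$. The opening threshold is at most $x+h+g\le y+h$, so $u\le\varphi_0(h)\le\rho v$. Lemma 2(c) gives $x'-y'\ge-2g+\rho v\ge g$.

If $y-x>2g$, draw an amount $v'\le\min\{\bar v,\varphi_1(g)\}$ from message $1$, so that $u=0$. By Lemma 2(b), a sufficiently small $v'>0$, depending only on $\eta$ and $g$, keeps $y'-x'\ge g$. ∎

**Remark.** The word "eventually" cannot be dropped in general. Suppose $S$ has no atoms, and its law under $P_1$ is the law of $-S$ under $P_0$. Such tails can be unmatched, for example when $\varphi_i(g)\asymp\sqrt g$. A neutral schedule then gives $\ell(*)=0$ at all times. So a guess made after receiving $*$ is wrong with probability at least $k=1/(1+e^{b_0})$.

If the network learned, late agents would never reverse a guess, and the guesses they abandoned would be wrong with probability at most $k$. The positive quantity $P(\text{wrong guess})+kP(M_t=*)$ would eventually be nondecreasing, a contradiction.

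## 5.3 No Learning: Neutral Costs and Matched Tails

**Theorem 3.** If the tails are matched, then $\inf_t\varepsilon_t>0$ for every eventually neutral schedule and all myopic rules. For neutral schedules, the lower bound depends only on the signal structure.

Together with Theorem 2, this shows that *an eventually neutral schedule can produce learning in probability if and only if the tails are unmatched.*

*Proof.* We construct two potentials, each comparable to $\varepsilon_t$. We then show that, when the error is small, neither can fall below their current minimum.

**I. Two potentials.** There is $r>1$ such that the probabilities $p_0,p_1$ of passing any randomized test of one signal satisfy $p_i\ge p_{1-i}^{\,r}$. Indeed, the inequalities $p_i\ge e^{-W}p_{1-i}$ and $1-p_i\le e^W(1-p_{1-i})$ bound the ratio $\log p_i/\log p_{1-i}$.

Put $w=e^{-W}/(2r)$. For a mass $m$, define
$$G(m)=\max_{0\le\sigma\le1}\big(\sigma m_1-w\sigma^rm_0\big),\qquad \sigma(m)=\Big(\frac{m_1}{wm_0}\Big)^{1/(r-1)} .$$
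We use four properties.

- **(G1)** $G$ is nonnegative and subadditive. If $\ell(m)\ge-W$, the maximum is at $\sigma=1$, so $G(m)=m_1-wm_0$.
- **(G2)** $G(p_0m_0,p_1m_1)\le G(m)$ for any test of one signal. To see this, use $p_0\ge p_1^r$ and substitute $\sigma p_1$ for $\sigma$.
- **(G3)** $G(m+n)\le\max\{G(n),\,\sigma(m)(m_1+n_1)\}$, because the contribution of $m$ is nonpositive for $\sigma\ge\sigma(m)$. In particular, $G(m)\le\sigma(m)m_1$.
- **(G4)** For each $z$ there is $k_z>0$ such that $G(n)\ge k_zn_1$ whenever $\ell(n)\ge-z$. This follows by taking a small fixed $\sigma$.

Let $m$ be the mass of $*$ at time $t$, and set
$$\Lambda_t=wP_0(1)+P_1(0)+m_1-G(m).$$
Let $\tilde\Lambda_t$ be the same expression with the two states and the two guesses interchanged. We have
$$w2^{-r}\min(m_0,m_1)\le m_1-G(m)\le\min(m_0,m_1).$$
By (4.3), it follows that $\Lambda_t\asymp\tilde\Lambda_t\asymp\varepsilon_t$.

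**II. Putting the potentials on one scale.** The margins of a position are equal when
$$T(\alpha,\beta):=e^{b_0}\beta(1-\beta)-e^{b_1}\alpha(1-\alpha)$$
vanishes. Near the origin, this zero set is a smooth curve $\beta=\omega(\alpha)$ with $\omega'>0$. Define $\chi$ near zero by
$$\chi(\alpha+w\omega(\alpha))=w\alpha+\omega(\alpha),$$
and extend it to an increasing bi-Lipschitz bijection of $[0,\infty)$.

The function $w\alpha+\beta-\chi(\alpha+w\beta)$ vanishes on the curve. Its derivative in $\beta$ at the origin is $(1-w^2)/(1+w\omega'(0))>0$. Hence there is $k>0$ such that, near the origin,
$$w\alpha+\beta-\chi(\alpha+w\beta)\ge kT(\alpha,\beta)\qquad\text{whenever }T(\alpha,\beta)\ge0. \tag{5.2}$$

We shall prove that there is $\hat\varepsilon>0$ with the following property. If agents $t$ and $t+1$ are neutral and $\varepsilon_t\le\hat\varepsilon$, then
$$\Lambda_{t+1}\ge\min\{\Lambda_t,\chi(\tilde\Lambda_t)\}. \tag{5.3}$$
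Fix such a $t$. Below, $o(\cdot)$ refers to $\hat\varepsilon\to0$, uniformly in the time, the schedule and the rules.

Call a present message *positive* if $\ell(j)\ge0$, and *negative* otherwise. Now let $\alpha=P_0(\text{positive})$ and $\beta=P_1(\text{negative})$, so that $\alpha+\beta=\varepsilon_t$. By (4.3), each present guess has $|\ell(j)|\ge\log((1-\hat\varepsilon)/\hat\varepsilon)$. In particular, agent $t+1$ never reverses a guess.

Write $x_j=\ell(j)-b_1$ and $y_j=-\ell(j)-b_0$. Expanding the products in $T$ gives
$$T=e^{b_0}\sum_{i\text{ negative}}\ \sum_{j\text{ positive}}P_1(i)P_1(j)\,\big(1-e^{y_i-x_j}\big). \tag{5.4}$$
Taking $\sigma=0$ or $\sigma=1$ shows that $\tilde\Lambda_t\le\alpha+w\beta$. Also, $\Lambda_t=w\alpha+\beta-G(m)\mathbf 1\{*\text{ is negative}\}$. So whenever $T\ge0$, (5.2) yields
$$\Lambda_t-\chi(\tilde\Lambda_t)\ge kT-G(m)\mathbf 1\{*\text{ is negative}\}. \tag{5.5}$$

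**III. Distinct messages are separated.** There is $s>0$ such that $|\ell(*)-\ell(j)|\ge s$ whenever $*$ and a guess $j$ are both present.

By symmetry, take $j=0$ and suppose $d=\ell(*)-\ell(0)\le1$. Agent $t$ then has threshold $\tau_t\ge-\ell(*)>W$. Let $Y=e^{\lambda+\tau_t}$, where $\lambda$ is her posterior log-odds. We have $Y\le1$ when she sends $0$ and $Y\ge1$ when she sends $*$. By (4.3),
$$E_0\big[\,|Y-1|\ \big|\ M_t\ne1\big]\le e^d-1 .$$
Now condition also on $M_{t-1}$. If she never sends $1$ after that message, the conditional mean is at least $\inf_{a>0}E_0|ae^S-1|$. This is positive because $S$ is not constant. If she sometimes sends $1$, then $\lambda\ge\tau_t-W$ almost surely, so $Y\ge e^W$. Thus $d$ is bounded below.

**IV. When the first potential falls.** At agent $t+1$, let $U$ be the mass moving from $0$ to $*$, and $V$ the mass moving from $1$ to $*$. Let $m'$ be the mass staying at $*$, and $R$ the mass moving from $*$ to $1$. Since $G(V)=V_1-wV_0$,
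$$\Lambda_{t+1}-\Lambda_t=G(V)+G(m)-(R_1-wR_0)-G(m'+V+U).$$
We have $G(m)-(R_1-wR_0)\ge G(m')$. If $R=0$, this is (G2). Otherwise $\ell(m)\ge-b_0$, so each piece into which $m$ is split has $\ell\ge-W$, and (G1) applies. Therefore
$$\Lambda_{t+1}-\Lambda_t\ge G(m')+G(V)-G(m'+V+U)\ge-G(U). \tag{5.6}$$

If $\Lambda$ does not fall, (5.3) holds. So suppose it falls, which forces $U\ne0$. Write
$$B=P_1(0),\qquad y=y_0,\qquad u=P_0(M_{t+1}=*\mid M_t=0)>0 .$$
The threshold $\tau$ of agent $t+1$ satisfies $\tau\ge y$ and $u\le\varphi_0(\tau-y)$. Since $U_1\le e^{b_0}uB$ and $\sigma(U)=o(1)$, the fall is at most
$$L:=\sigma(U)U_1=o(uB).$$
It therefore suffices to show that the right side of (5.5) is at least a constant times $uB$.

Fix a large constant $z$, to be chosen in Case 1. Call a present message $j$ *high* if $j=1$, or if $j=*$ and $\ell(*)\ge-z$. Put $v_j=P_1(M_{t+1}=*\mid M_t=j)$.

Because $\Lambda$ falls, (5.6) and subadditivity give $G(U+n)>G(n)$ both for $n=V$ and for $n=V+m'$. By (G3), $G(n)<L+\sigma(U)n_1$. When $\ell(n)\ge-z-b_1$, (G4) turns this into $n_1=O(L)$. Hence
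$$P_1(j)\,v_j=o(uB)\qquad\text{for every high }j. \tag{5.7}$$

Since $\tau\ge y$ is large, a high message is never turned into $0$. So $v_j\ge\varphi_1(h)$ for every $h<\tau-x_j$. Apply (4.2) with $h=\tau-x_j-\iota$ and $g=(x_j-y)^++\iota$, and let $\iota\downarrow0$. This gives
$$u\le C\big(v_j+(x_j-y)^+\big)\qquad\text{for every high }j. \tag{5.8}$$
In particular, if $P_1(1)\ge1/2$, then $v_1=o(u)$, and
$$x_1-y\ge u/(2C). \tag{5.9}$$

**Case 1: $\ell(*)<-z$.** Message $1$ is the only positive message, so $P_1(1)\ge1/2$ and (5.9) holds. Step III gives $y_*\le y-s$. By (5.4), $T\ge k'(uB+m_1)$, where $k'>0$ does not depend on $z$. By (G3),
$$G(m)\le(e^{-z}/w)^{1/(r-1)}m_1 .$$
Choose $z$ so that this is at most $kk'm_1$. The right side of (5.5) is then at least $kk'uB$.

**Case 2: $*$ is absent, or it is high and $x_*<y-s/2$.** If $*$ is present, then $v_*\ge\varphi_1(s/2)>0$. So (5.7) gives $m_1=o(uB)$, and also $m_0\le e^zm_1=o(uB)$. Hence $P_1(1)\ge1/2$, and (5.9) holds. The term $(i,j)=(0,1)$ in (5.4) is at least a constant times $uB$. The term involving $*$ and the quantity $G(m)$ are both $O(m_0+m_1)=o(uB)$.

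**Case 3: $x_*\ge y-s/2$.** Here $*$ is positive, so it suffices to bound $T$. By Step III, $x_1\ge x_*+s\ge y+s/2$ if message $1$ is present.

If $x_*-y\ge u/(2C)$, then (5.4) directly bounds $T$ below by a constant times $uB$. Otherwise (5.8) gives $v_*\ge u/(2C)$, and (5.7) gives $P_1(*)=o(1)$. Then $P_1(1)=1-o(1)$, so
$$T\ge B\big(1-e^{-s/2}-o(1)\big).$$
This suffices because $u\le1$. The proof of (5.3) is complete.

**V. Conclusion.** Interchanging the two states replaces $\chi$ by $\chi^{-1}$, and gives $\chi(\tilde\Lambda_{t+1})\ge\min\{\Lambda_t,\chi(\tilde\Lambda_t)\}$. Thus, once all agents are neutral, the quantity
$$\min\{\Lambda_t,\chi(\tilde\Lambda_t)\}\asymp\varepsilon_t$$
is nondecreasing along every run of times with $\varepsilon_t\le\hat\varepsilon$. Such a run begins either at the start of the neutral part of the schedule or, by (4.1), with $\varepsilon_t\ge e^{-W}\hat\varepsilon$. Hence $\inf_t\varepsilon_t>0$. For a neutral schedule we have $\varepsilon_1\ge e^{-W}$, so the bound is uniform. ∎

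# Chapter 6. Learning With One Extra Action in General Networks

The schedules of Chapter 5 are tuned to the signals. We now show that no tuning is needed if the extra action is a hedged version of an ordinary one.

## 6.1 The Setting

The state $H$ lies in a finite set $\mathcal H$ and has any prior. Signals are i.i.d. given $H$, with pairwise distinct laws, and their likelihood ratios are unrestricted. There is a finite set $A$ of ordinary actions, and action $a$ has cost vector $J_a\in[0,1]^{\mathcal H}$.

Agent $t$ observes her signal, a random neighborhood $B_t\subseteq\{1,\dots,t-1\}$, and the message of each neighbor. The neighborhoods are independent of one another and of the other exogenous variables. Following [ADLO11], the network has *expanding observations* if $P(B_t\subseteq\{1,\dots,n\})\to0$ for every $n$.

Fix any positive numbers $\eta_t\to0$. When agent $t$ moves, a pair $(a_t,\xi_t)$ is drawn independently and uniformly from $A\times[-1,1]^{\mathcal H}$, and is made public. She may choose an ordinary action or a *hedge* $*$, with cost vector $J_{a_t}+\eta_t\xi_t$. Her *effective action* $\hat a_t$ is $a_t$ if she hedges, and $M_t$ otherwise.

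## 6.2 Learning in Probability

**Theorem 4.** In this setting, suppose that the network has expanding observations. Then, under all myopic rules,
$$P\Big(\hat a_t\in\arg\min_{a\in A}J_a(H)\Big)\to1,$$
where the probability includes the random hedges.

*Proof.* We compare each agent with an imaginary agent who has $k$ more signals. The hedge lets her successor recover part of the difference using only $k-1$ more.

Quantize the signals by a finite partition under which their laws remain distinct. A *$k$-plan* maps $k$ quantized signals to $A$. Identify each plan with its vector $v\in[0,1]^{\mathcal H}$ of expected costs, and let $V_k(p)=\min_v v\cdot p$ over all $k$-plans.

Let $p_t$ be the posterior of agent $t$. It is independent of her own pair $(a_t,\xi_t)$. Put
$$J^\circ=E\big[\min_aJ_a(H)\big],\qquad R_t^k=E[V_k(p_t)]-J^\circ,\qquad \rho_k=\limsup_tR_t^k .$$
Then $0\le R_t^k\le R_t^0$, and $\rho_k\to0$ by the law of large numbers. Myopia gives
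$$E[J_{\hat a_t}(H)]-J^\circ\le R_t^0+\eta_t . \tag{6.1}$$

**I. A random hedge marks the beliefs at which a plan is useful.** Fix an agent $b$ and $k\ge1$. Put $s=R_b^0-R_b^k$, and suppose $s>0$. Let $N$ be the number of pairs consisting of an action and a $k$-plan. For some such pair $(a,v)$, the variable $Z=(J_a-v)\cdot p_b$ satisfies
$$E[Z^+\mathbf 1_O]\ge s/N,\qquad\text{where } O=\{J_a\cdot p_b=V_0(p_b)\}.$$
Put $\iota=s/(2N)$, and define
$$Q=\{a_b=a,\ \|\xi_b-(v-J_a)\|_\infty<\iota\},\qquad F=Q\cap\{M_b=*\}.$$
The event $Q$ is independent of $p_b$ and has probability at least $(\iota/2)^{|\mathcal H|}/|A|$.

On $F$ the hedge is no worse than $a$, so $Z\ge-\iota$. On $Q\cap O\cap\{Z\ge\iota\}$ the hedge is strictly best, so $F$ occurs. Consequently $Z\mathbf 1_F\ge(Z^+\mathbf 1_O-\iota)\mathbf 1_Q$. Taking expectations,
$$E\big[(J_a(H)-v(H))\mathbf 1_F\big]\ge\gamma_k\,s^{|\mathcal H|+1},$$
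where $\gamma_k>0$ does not depend on $b$.

**II. A successor can carry out the plan.** Condition on a value of $B_t$ that contains $b$. This does not affect the earlier agents. Agent $t$ observes $F$ and $\hat a_b$.

Given $k-1$ further signals, she could follow $v$ on $F$, using her own signal as the first of the $k$, and copy $\hat a_b$ off $F$. By (6.1), the conditional mean of $V_{k-1}(p_t)-J^\circ$ is therefore at most
$$R_b^0+\eta_b-\gamma_k(R_b^0-R_b^k)^{|\mathcal H|+1}.$$
When $s=0$, copying alone gives this bound. Take $b=\max B_t$ and use expanding observations to obtain
$$\rho_{k-1}\le\limsup_{b\to\infty}\Big[R_b^0-\gamma_k(R_b^0-R_b^k)^{|\mathcal H|+1}\Big].$$

Suppose $\rho_{k-1}=\rho_0$. The last inequality gives a subsequence along which $R_b^0\to\rho_0$ and $R_b^0-R_b^k\to0$. Hence $\rho_k=\rho_0$. By induction, $\rho_k=\rho_0$ for every $k$, and so $\rho_0=0$. The theorem now follows from (6.1), since $A$ and $\mathcal H$ are finite. ∎

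The extra action cannot be dispensed with in general, since a tandem with two messages and bounded likelihood ratios does not learn under any rules [DOT13, Theorem 2].

# Chapter 7. Conclusion

## 7.1 Research Summary

The failure of myopic ternary tandems to learn from bounded signals depends on how abstention is priced. With equal priors and suitable tie-breaking, a state-dependent schedule always restores learning in probability. An eventually neutral schedule does so exactly when the tails are unmatched. In the general setting of Chapter 6, one random and vanishing hedge makes expanding observations sufficient for the effective actions to be correct with probability tending to one.

## 7.2 Areas for Future Research

We have not determined the best exponent in Theorem 1. When the tails are comparable and unmatched, with no atoms at the ends, our schedule begins with some non-neutral agents. This is necessary for symmetric atomless signals, and we do not know whether it is necessary for any others. It would also be useful to test whether human subjects, who in Dia's experiment gave little weight to their predecessors, respond to a varying abstention cost as these constructions require.

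# Bibliography

[ADLO11] D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies* 78, 2011.

[AKS22] I. Arieli, M. Koren and R. Smorodinsky. The implications of pricing on social learning. *Theoretical Economics* 17, 2022.

[AZ98] C. Avery and P. Zemsky. Multidimensional uncertainty and herd behavior in financial markets. *American Economic Review* 88, 1998.

[Cov69] T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[Dia09] M. Dia. *On Decision Making in Tandem Networks.* Master's thesis, MIT, 2009.

[DOT13] K. Drakopoulos, A. Ozdaglar and J. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory* 59, 2013.

[GPR06] J. Goeree, T. Palfrey and B. Rogers. Social learning with private and common values. *Economic Theory* 28, 2006.

[KLLR24] N. Kartik, S. Lee, T. Liu and D. Rappoport. Beyond unbounded beliefs: how preferences and information interplay in social learning. *Econometrica* 92, 2024.

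[Kop75] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory* 21, 1975.

[Lee93] I. H. Lee. On the convergence of informational cascades. *Journal of Economic Theory* 61, 1993.

[LS16] I. Lobel and E. Sadler. Preferences, homophily, and social learning. *Operations Research* 64, 2016.

[PA92] J. Papastavrou and M. Athans. Distributed detection by a large team of sensors in tandem. *IEEE Transactions on Aerospace and Electronic Systems* 28, 1992.

[SL26] *Social Learning on Deterministic Networks.* arXiv:2612.21919, 2026.

[SS00] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica* 68, 2000.

[SST21] L. Smith, P. Sørensen and J. Tian. Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies* 88, 2021.
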